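# Polynomial Hardness of Integral Concurrent Flow without Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the basic version of Integral Concurrent Flow (basic-ICF), the input is an undirected graph with $n$ vertices, $m$ unit-capacity edges and $k$ terminals, together with a demand $d(t,t')$ for each pair of terminals. The task is to maximize $\lambda$ so that every pair receives $\lfloor\lambda d(t,t')\rfloor$ paths and all the paths are edge-disjoint. Chalermsook, Chuzhoy, Ene and Li gave a $\operatorname{poly}\log n$-approximation with constant congestion, and a hardness bound of $\Omega(\log\log n/\log\log\log n)$. This left open whether either the congestion or the polylogarithmic loss is necessary.

We show that both are. Without congestion, basic-ICF is NP-hard to approximate within $k^{1-\epsilon}$, and within $m^{1/6-\epsilon}$, for every constant $\epsilon>0$. The first bound uses non-uniform demands, and we match it with a $2k$-approximation. The second holds even for uniform demands. For every fixed congestion $c\ge2$, we rule out a $(\log n)^{1/(c+1)-\epsilon}$-approximation unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Finally, the group version of the problem without congestion is NP-hard to approximate within $m^{1/2-\epsilon}$, and has an $O(\sqrt m)$-approximation.

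## 1 Introduction

A routing problem may ask for as many paths as possible in total, or it may ask that every pair receive its share. The first objective gives the Edge Disjoint Paths problem (EDP). In undirected graphs, EDP has an $O(\sqrt n)$-approximation [CKS06], and a polylogarithmic approximation if each edge may be used twice [CL12]. It is hard to approximate within $2^{\Omega(\log^{1-\epsilon}n)}$ without congestion [CKN18], and within $(\log n)^{(1-\epsilon)/(c+1)}$ with constant congestion $c$ [ACG+10]. Both bounds assume that NP has no randomized quasi-polynomial algorithms.

The second objective gives Integral Concurrent Flow, introduced by Chalermsook, Chuzhoy, Ene and Li [CCEL12]. Throughout this paper, $G$ is an undirected graph with $n$ vertices and $m$ edges of unit capacity, and parallel edges are allowed.

- In **basic-ICF** we are given $k$ terminals and a demand $d(t,t')\ge0$ for each pair of them. A solution of value $\lambda$ contains $\lfloor\lambda d(t,t')\rfloor$ paths between $t$ and $t'$, for every pair.
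- In **group-ICF** each demand $d_i$ belongs to a pair $(S_i,T_i)$ of disjoint vertex sets. A path may connect any vertex of $S_i$ to any vertex of $T_i$.

The congestion of a solution is the largest number of its paths that share an edge. An *$\alpha$-approximation with congestion $c$* is a solution of congestion at most $c$ that has value at least $\lambda/\alpha$, for every value $\lambda$ attainable with congestion 1. When no congestion is mentioned, $c=1$.

For basic-ICF, [CCEL12] gives a $\operatorname{poly}\log n$-approximation with constant congestion. It also shows, using the hardness of Congestion Minimization [AZ07], that $\alpha\cdot c$ must be $\Omega(\log\log n/\log\log\log n)$ unless $\mathsf{NP}\subseteq\mathsf{ZPTIME}(n^{\operatorname{poly}\log n})$. For group-ICF it proves a far stronger bound, $n^{1/2^{2c+3}}$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$. We know of no later improvement of the lower bound for basic-ICF. Related positive results route all pairs after scaling up the capacities [CSW10], or without congestion in expanders [BHHS25].

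The known bounds are thus consistent with a $\operatorname{poly}\log\log n$-approximation for basic-ICF that respects all capacities. We show that the correct answer is polynomial. The polynomial hardness results for routing that we are aware of all use an additional feature: edge directions or length bounds [GKR+03], unsplittable demands that exceed some capacities [SV15], or groups [CCEL12]. Ours concerns ordinary edge-disjoint paths between prescribed vertices of an undirected graph.

**Our Results and Techniques.** Call an integral demand vector *routable* if it can be satisfied by edge-disjoint paths. Our main result is the following.

**Theorem 1** *Fix $\epsilon>0$. Given an $m$-edge graph, an integral demand vector $d$ on $k$ terminals, and an integer $D\ge\max\{k^{1-\epsilon},m^{1/6-\epsilon}\}$, it is NP-hard to distinguish between two cases: (i) $D\cdot d$ is routable; (ii) $d$ is not routable. Hence basic-ICF without congestion is NP-hard to approximate within $k^{1-\epsilon}$, and within $m^{1/6-\epsilon}$.*

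The bound in terms of $m$ does not need non-uniform demands.

**Corollary 1** *Fix $\epsilon>0$. Given an $m$-edge graph, a set of source-sink pairs, and an integer $D\ge m^{1/6-\epsilon}$, it is NP-hard to distinguish between two cases: (i) there are edge-disjoint paths, $D$ for every pair; (ii) there are no edge-disjoint paths, one for every pair.*

The reduction starts from 3SAT. Like the reduction of [GKR+03] for directed graphs, it does not use the PCP theorem. It relies on the fact that edge-disjoint paths cannot cross in a planar graph of maximum degree 3, which also underlies the integrality gap for EDP [GVY97].

The main tool is a gadget that we call a *switch*. It is a grid with a left port, a center port and a right port. Many auxiliary pairs run from its top to its bottom. Their paths form a barrier, which can pass on either side of the center and so leaves the center connected to one outer port. A formula is easy to encode by such choices.

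The difficulty is that the barrier must hold when only a $1/D$ fraction of its paths are present. It can fail in two ways. A barrier path may escape through a port, and preventing this calls for large auxiliary demands. Other paths may cross the barrier at its terminals, and preventing this calls for terminals of low degree, hence for small demands.

We meet both requirements by letting the auxiliary demands fall and rise geometrically across the barrier, forming two valleys. The heaviest paths are too many to escape. They confine the next heaviest, which confine the next, and so on down to the bottom of a valley. The center port can interfere with only one of the two valleys. The number of pairs needed exceeds $D$ by only a logarithmic factor, which gives the exponent $1-\epsilon$. This exponent is optimal.

**Theorem 2** *There is an efficient deterministic $2k$-approximation for basic-ICF with unit capacities and no congestion.*

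Theorem 1 shows that the algorithm of [CCEL12] needs its congestion. The next theorem shows that it also needs to lose a power of $\log n$.

**Theorem 3** *Fix an integer $c\ge2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, basic-ICF with uniform demands has no efficient $D$-approximation with congestion $c$, for some*
$$D=\Omega\left(\left(\frac{\log n}{(\log\log n)^2}\right)^{1/(c+1)}\right).$$

The proof uses a random, locally tree-like instance in which intended paths share special edges, an approach due to [AZ05, ACG+10]. In our setting each pair has many intended paths. These form short cycles, so every edge has a short bypass. We show by counting that the bypasses cannot resolve all the conflicts.

Finally, two short arguments settle the group version without congestion.

**Theorem 4** *With unit capacities and no congestion, group-ICF has an efficient $O(\sqrt m)$-approximation. For every fixed $\epsilon>0$, it is NP-hard to approximate within $m^{1/2-\epsilon}$, even on planar graphs of maximum degree 3.*

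Two exponents for basic-ICF remain undetermined. Without congestion, the exponent of $m$ lies between $1/6$ and $1/2$. With constant congestion, the power of $\log n$ in Theorem 3 is smaller than the one achieved in [CCEL12].

**Organization.** Section 2 contains preliminaries. Section 3 constructs the switch, and Section 4 uses it to prove Theorem 1 and Corollary 1. Theorems 2, 3 and 4 are proved in Sections 5, 6 and 7.

## 2 Preliminaries

All paths are simple. Edge-disjoint walks can be shortened to edge-disjoint paths with the same endpoints, and we do so without comment.

**Approximation and routability.** The next observation applies to both versions of the problem.

**Observation 1** *Let $\alpha$ be a positive integer. There is an efficient $\alpha$-approximation if and only if there is an efficient algorithm that routes an integral vector $d$ whenever $\alpha\cdot d$ is routable.*

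**Proof:** If $\alpha\cdot d$ is routable, then an $\alpha$-approximation has value at least 1, so it routes $d$.

Conversely, suppose value $\lambda$ is attainable for demands $d$. Since $\alpha\lfloor\lambda d/\alpha\rfloor\le\lfloor\lambda d\rfloor$, the algorithm routes $\lfloor\lambda d/\alpha\rfloor$. The vectors $\lfloor\mu d\rfloor$, for $\mu\ge0$, form an increasing chain, and at most $m+1$ of them have total at most $m$. We try all of these and return the largest one that is routed. □

**Grids of degree 3.** To *split* a vertex of degree 4 in a plane graph, replace it by two adjacent vertices, each taking two consecutive edges. The graph stays planar. Edge-disjoint paths of which at most one contains the vertex yield edge-disjoint paths after the split. Since a path uses two edges at each of its internal vertices, we also have the following.

**Observation 2** *Let $\mathcal P$ be a set of edge-disjoint paths. A vertex of degree at most 3 at which no path of $\mathcal P$ ends lies on at most one path of $\mathcal P$.*

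**Rerouting.** Section 5 uses the following result. It is Lemma 8 in the full version of [CCEL12], and its proof follows [CHR03].

**Lemma 1 ([CCEL12])** *Let $\mathcal S_1$ and $\mathcal S_2$ each be a set of edge-disjoint paths, where all paths of $\mathcal S_1$ start at the same vertex. One can efficiently find a subset $\mathcal S_1'\subseteq\mathcal S_1$ of at least $|\mathcal S_1|-2|\mathcal S_2|$ paths, and a set $\mathcal S_2'$ containing, for each path of $\mathcal S_2$, a path with the same endpoints, such that all paths of $\mathcal S_1'\cup\mathcal S_2'$ are edge-disjoint.*

**Label Cover.** An instance consists of a bipartite graph on $U\cup U'$, a label set $[\sigma]$, and a map $\pi_{u,w}:[\sigma]\to[\sigma]$ for each edge $(u,w)$ with $u\in U$. A labeling $f$ satisfies this edge if $\pi_{u,w}(f(u))=f(w)$. Section 6 uses the following standard consequence of the PCP and parallel repetition theorems.

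**Theorem 5 ([AS98, ALM+98, Raz98])** *For every constant $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a $\delta$ fraction. This holds when $\sigma$ and the maximum degree are constants depending on $\delta$, and all vertices of $U$ have the same degree.*

## 3 The Switch

### 3.1 Construction

A switch has three positive integer parameters: the gap $D$, a scale $Z$, and a depth $r$. Let $X=DZ2^r$.

**Demands.** There are $N=51D(4r+1)$ pairs $(s_i,t_i)$. Divide the indices $1,\dots,N$ into consecutive *blocks* $B_0,\dots,B_{4r}$ of $51D$ indices each. Divide each block into three consecutive *thirds* of $17D$ indices each. The *height* of $B_p$ is
$$h(p)=\min\{|p-r|,\ |p-3r|\}.$$
The heights therefore run $r,\dots,0,\dots,r,\dots,0,\dots,r$. A pair $i\in B_p$ has demand $d_i=Z2^{h(p)}$.

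Let $W=D\sum_i d_i$. Each height occurs in at most four blocks, so $X\le W\le408DX$.

**The graph.** Start with the grid whose columns are numbered $-W,\dots,W$ from left to right, and whose rows are numbered $1-W,\dots,X+W$ from bottom to top. Write $(x,y)$ for the vertex in column $x$ and row $y$.

1. Divide columns $1,\dots,W$ into consecutive intervals $J_1,\dots,J_N$, with $|J_i|=Dd_i$. Join a new vertex $s_i$ to the top vertex of each column in $J_i$. Join a new vertex $t_i$ to the bottom vertex of each such column.
2. Join a new vertex $a^-$ to $(-W,1),\dots,(-W,X)$, and a new vertex $a^+$ to $(W,1),\dots,(W,X)$.
3. Contract the path $(0,1),\dots,(0,X)$ into a vertex $b$.
4. Split every other grid vertex of degree 4.

The vertices $a^-,b,a^+$ are the *ports*, and the $s_i,t_i$ are the *terminals*. All other vertices are *inner*. We use the following properties.

- Inner vertices have degree at most 3, and $s_i,t_i$ have degree $Dd_i\le X$.
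- At most $4X+2\le6X$ edges are incident to ports.
- The switch has $O(D^2X^2)$ edges.
- The switch can be drawn without crossings in a closed disk, with $a^-,s_1,\dots,s_N,a^+,t_N,\dots,t_1$ on the boundary in this cyclic order and everything else in the interior.

### 3.2 The Two States

**Lemma 2** *For either choice of $a\in\{a^-,a^+\}$, the switch contains edge-disjoint paths consisting of $Dd_i$ paths from $s_i$ to $t_i$ for every $i$, and $X$ paths from $b$ to $a$.*

**Proof:** It suffices to find edge-disjoint paths before step 4 that share no grid vertex other than $b$. For $a=a^-$, route the pairs straight down columns $1,\dots,W$. Connect $b$ to $a^-$ along rows $1,\dots,X$.

For $a=a^+$, the path that starts in column $j\in\{1,\dots,W\}$ goes:

- down to row $X+W+1-j$;
- left to column $j-W-1$;
- down to row $j-W$;
- right to column $j$;
- down to the bottom.

As $j$ increases, the upper horizontal segment moves down, the lower one moves up, and all vertical segments move right. These paths are therefore disjoint. In rows $1,\dots,X$ they occupy only negative columns, so those rows remain available for connecting $b$ to $a^+$. □

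### 3.3 Finding a Barrier

Suppose the switch is part of a larger graph, whose other edges meet it only at the ports. Let $\mathcal P$ be a set of edge-disjoint paths in that graph. Assume that no path of $\mathcal P$ ends at an inner vertex, and that $\mathcal P$ contains $d_i$ paths from $s_i$ to $t_i$ for each $i$.

A *chord* is a subpath of a path of $\mathcal P$ that connects some $s_x$ to some $t_y$, and whose other vertices are all inner. Its *indices* are $x$ and $y$, and $x$ is its *top index*. It *belongs to* a block if both indices lie in that block.

Removing a chord divides the disk into two connected parts. The *left side* contains $a^-$, the $s_i$ with $i<x$, and the $t_i$ with $i<y$. The *right side* contains $a^+$, the $s_i$ with $i>x$, and the $t_i$ with $i>y$. The port $b$ lies on exactly one side.

By Observation 2, a path of $\mathcal P$ that avoids both ends of a chord avoids the whole chord. This gives the following property.

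> $(*)$ If a path of $\mathcal P$ avoids both ends of a chord, then each of its subpaths that uses only edges of the switch lies on one side of the chord.

Our goal is a chord whose ends have low degree.

**Lemma 3** *Some chord belongs to a block of height 0. In particular, at most $2DZ$ paths of $\mathcal P$ meet its ends.*

The following claim locates a chord within a prescribed block.

**Claim 1** *Let $B$ be a block, and let $\mathcal Q\subseteq\mathcal P$ consist of paths connecting pairs of $B$. Suppose these paths avoid the ports and contain only terminals of degree at most $\Delta$. If $\mathcal Q$ has more than $4\Delta$ paths for each third of $B$, then some path of $\mathcal Q$ contains a chord that belongs to $B$.*

**Proof:** Each path of $\mathcal Q$ stays in the switch and goes from a top terminal to a bottom terminal, so it contains a chord. In this proof we consider only chords contained in paths of $\mathcal Q$. The two ends of such a chord meet at most $2\Delta$ paths in total.

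No chord has an entire third of $B$ strictly between its indices. Otherwise $s_i$ and $t_i$ would lie on opposite sides of it for every $i$ in that third. By $(*)$, more than $4\Delta$ paths would then meet its ends.

Assume that no chord belongs to $B$, so that every chord has an index outside $B$. By the previous paragraph, each chord is either *low*, with both indices below the middle third, or *high*, with both indices above it. Let $K^-$ be a low chord with largest top index, and $K^+$ a high chord with smallest top index. If either kind does not exist, omit it in what follows.

At most $4\Delta$ paths meet the ends of $K^-$ and $K^+$. Hence some path $P\in\mathcal Q$, connecting a pair $i$ of the middle third, avoids all these ends. Since $P$ contains $s_i$, property $(*)$ places it to the right of $K^-$ and to the left of $K^+$. A chord in $P$ therefore has a larger top index than $K^-$ and a smaller one than $K^+$. It is neither low nor high, a contradiction. □

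**Proof of Lemma 3:** We first find chords in the three blocks of height $r$, and then descend one of the valleys.

*Step 1.* Each third of $B_0$, $B_{2r}$ and $B_{4r}$ has $17DZ2^r=17X$ paths. A path that starts at a terminal and visits a port uses a switch edge incident to a port, so at most $6X$ of these paths do so. Every terminal has degree at most $X$. Claim 1 with $\Delta=X$ gives chords $K_0,K_{2r},K_{4r}$ belonging to the three blocks.

Assume that $b$ lies to the right of $K_{2r}$. The other case is symmetric: exchange left and right, and use blocks $B_{2r},\dots,B_{4r}$.

*Step 2.* For $h=r,r-1,\dots,0$, we find chords $L_h$ and $R_h$ belonging to $B_{r-h}$ and $B_{r+h}$ respectively, such that $b$ lies to the right of $R_h$. Both of these blocks have height $h$. We start with $L_r=K_0$ and $R_r=K_{2r}$.

Let $h\ge1$ and $\Delta=DZ2^h$. Let $\Omega$ be the intersection of the right side of $L_h$ with the left side of $R_h$. It contains no port, because $a^-$ is to the left of $L_h$, while $a^+$ and $b$ are to the right of $R_h$. Every terminal in $\Omega$ has its index in $B_{r-h}\cup\dots\cup B_{r+h}$, so its degree is at most $\Delta$.

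Consider a path for a pair in $B_{r-h+1}$ or $B_{r+h-1}$ that avoids the four ends of $L_h$ and $R_h$. It starts in $\Omega$. By $(*)$, it stays in $\Omega$ as long as it uses switch edges. It therefore never reaches a port, and so it lies entirely in $\Omega$.

Each third of these two blocks has $17DZ2^{h-1}=8.5\Delta$ paths. At most $4\Delta$ of them meet the four ends, so more than $4\Delta$ remain. Claim 1 gives chords $L_{h-1}$ and $R_{h-1}$ that belong to the two blocks and lie in $\Omega$.

Finally, the right side of $R_h$ is connected, is disjoint from $R_{h-1}$, and contains both $b$ and $a^+$. Thus $b$ lies on the same side of $R_{h-1}$ as $a^+$, namely the right side. This completes the induction, and $R_0$ is the required chord. □

## 4 Hardness of basic-ICF

In this section we prove Theorem 1 and Corollary 1. Let $\varphi$ be a 3SAT formula with $v$ variables and $q$ clauses, each containing three distinct literals. Let $g=v+2q$, and fix positive integers $D$ and $Z$. Set $F=3gDZ$, and let $r$ be the least integer with $2^r\ge3gqD$. Then
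$$qDF\le X\le 6g^2D^2Z.$$

**Construction.** Create a root vertex $\rho$, a vertex for every literal, and two vertices $u_C,u'_C$ for every clause $C$. We call these vertices *junctions*. Add $g$ switches, and identify their ports with junctions as follows.

| Switch | Center $b$ | Outer ports $a^-,a^+$ |
|---|---|---|
| Variable $x$ | $\rho$ | $x,\ \neg x$ |
| Clause $C=\ell_1\vee\ell_2\vee\ell_3$, first switch | $u_C$ | $\ell_1,\ u'_C$ |
| Clause $C$, second switch | $u'_C$ | $\ell_2,\ \ell_3$ |

The vector $d$ consists of the demands of all the switches, and a demand of $F$ between $u_C$ and $\rho$ for every clause $C$.

**Lemma 4** *If $\varphi$ is satisfiable, then $D\cdot d$ is routable.*

**Proof:** Fix a satisfying assignment, and apply Lemma 2 to every switch. Each variable switch connects $\rho$ to its true literal. The two switches of a clause $C$ are set so that they connect $u_C$ to a true literal of $C$, either directly or through $u'_C$.

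This routes $D$ times the demand of every switch pair, and provides $X$ further paths across each chosen connection. The clauses need $qDF\le X$ paths in total. Each of these uses a connection at most once, so we obtain them by concatenation. □

**Lemma 5** *If $d$ is routable, then $\varphi$ is satisfiable.*

**Proof:** Fix a routing of $d$, and in each switch choose a chord as in Lemma 3. We say that the switch *selects* the outer port that lies on the same side of this chord as its center. Declare the literals selected by the variable switches to be true.

Fix a clause $C$. At most $2gDZ<F$ paths meet the ends of the chosen chords, so some path $P$ from $u_C$ to $\rho$ avoids all of these ends. Cut $P$ at its junctions. Each piece lies in one switch and connects two of its ports. By $(*)$, these ports are the center and the selected port.

Assign a literal $\operatorname{lit}(w)$ to each junction $w\ne\rho$ by following selections. If $w$ is a literal, let $\operatorname{lit}(w)=w$. Otherwise $w$ is the center of exactly one switch, and we let $\operatorname{lit}(w)=\operatorname{lit}(w')$, where $w'$ is the port that this switch selects. Then $\operatorname{lit}(u_C)$ is a literal of $C$.

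The value of $\operatorname{lit}$ is the same at the two ends of every piece of $P$ except the last. The last piece joins a true literal to $\rho$. Hence $\operatorname{lit}(u_C)$ is true, and $C$ is satisfied. □

**Proof of Theorem 1:** The instance has
$$k=O(gD\log(gD))\qquad\text{and}\qquad m=O(g^5D^6Z^2).$$
Take $Z=1$ and $D=g^{\lceil5/\epsilon\rceil}$, so that the reduction runs in polynomial time. For large $g$ we have $k\le D^{1+\epsilon}$ and $m=O(D^{6+\epsilon})$. It follows that $D\ge k^{1-\epsilon}$ and $D\ge m^{1/6-\epsilon}$. Lemmas 4 and 5 give the gap, and Observation 1 gives the hardness of approximation. □

The number of terminals does not depend on $Z$. The bound $k^{1-\epsilon}$ therefore persists for every polynomially bounded $Z$, in which case each pair with nonzero demand is owed at least $Z$ paths. In particular, it is not caused by rounding small demands down.

**Proof of Corollary 1:** Start with the instance above. Replace each unit of demand between $s$ and $t$ by a new pair $(s',t')$. Join $s'$ to $s$, and $t'$ to $t$, by $D$ parallel edges each. This adds $O(gW+qDF)$ edges, so the bound on $m$ still holds. A routing of $D\cdot d$ gives $D$ paths for each new pair. One path for each new pair gives a routing of $d$. □

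## 5 An Algorithm for basic-ICF

We now prove Theorem 2. By Observation 1, it suffices to route $d$ under the assumption that $2k\cdot d$ is routable.

Compute a Gomory–Hu tree on the terminals [GH61]. This is a tree $\tau$ on the $k$ terminals such that, for each edge $e=uv$ of $\tau$, some minimum $u$–$v$ cut in $G$ partitions the terminals in the same way as $\tau-e$.

Let $d'(e)$ be the total demand separated by $\tau-e$. The corresponding cut in $G$ has at least $2k\,d'(e)$ edges. Since it is a minimum cut, $G$ contains $2k\,d'(e)$ edge-disjoint paths between $u$ and $v$.

Order the tree edges $e_1,\dots,e_{k-1}$ by non-decreasing $d'$. After step $i$, we maintain edge-disjoint paths consisting of exactly $d'(e_j)$ paths between the ends of $e_j$, for each $j\le i$.

In step $i$, let $\mathcal S_2$ be the current set of paths, so that $|\mathcal S_2|\le(i-1)d'(e_i)$. Use a maximum flow to find a set $\mathcal S_1$ of $(2i-1)d'(e_i)$ edge-disjoint paths between the ends of $e_i$. Lemma 1 reroutes $\mathcal S_2$ and retains at least
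$$(2i-1)d'(e_i)-2(i-1)d'(e_i)=d'(e_i)$$
paths of $\mathcal S_1$. We keep exactly that many.

At the end, each unit of the original demand follows its path in $\tau$. For every tree edge on that path, it takes its own path from the set we computed. The resulting walks are edge-disjoint and route $d$. □

## 6 Hardness of basic-ICF with Constant Congestion

In this section we prove Theorem 3. Hidden constants may depend on $c$. Take a Label Cover instance from Theorem 5 with $\delta=1/(2c)$. Let $M=|U|$, which we may assume is large.

A *conflict* is a set of $c+1$ pairs $(u_0,a_0),\dots,(u_c,a_c)$ in $U\times[\sigma]$, with distinct $u_i$, such that the $u_i$ have a common neighbor $w$ and the labels $\pi_{u_i,w}(a_i)$ are all different. Each vertex occurs in $O(1)$ conflicts.

In a Yes-Instance, a satisfying labeling contains at most one member of each conflict. In a No-Instance, every labeling of at least half of $U$ contains a whole conflict. Indeed, otherwise each $w\in U'$ would receive at most $c$ distinct labels from its labeled neighbors. Choosing one of these at random would satisfy at least a $1/(2c)$ fraction of the edges in expectation.

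### 6.1 Construction

Let
$$D=\left\lfloor\gamma\left(\frac{\log M}{(\log\log M)^2}\right)^{1/(c+1)}\right\rfloor\qquad\text{and}\qquad R=\lceil C\ln(2D)\rceil,$$
where $C$ is a sufficiently large constant and $\gamma>0$ is then chosen sufficiently small.

For each $u\in U$, create $M$ *bundles*. A bundle has its own source and sink, with demand 1. It also has $\sigma D$ *strands*, $D$ for each label. Thus each pair $(u,a)$ owns $MD$ strands.

For each conflict, create $RMD^{c+1}$ *special edges*, each on two new vertices. For each of the $c+1$ members of the conflict, each of these edges chooses one strand owned by that member. All choices are uniform and independent.

Turn each strand into a path from the source to the sink of its bundle. The path passes through the special edges that chose the strand, in any order. They are linked by new edges, called *connectors*, that are private to the strand.

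There are $M^2$ bundles and $m=O(M^2RD^{c+1})$ edges, so $\log n=\Theta(\log M)$. In a Yes-Instance, let every bundle use the $D$ strands of its satisfying label. These paths are edge-disjoint, so value $D$ is attainable with no congestion.

### 6.2 Two Properties of the Random Instance

Let $I$ be the bipartite graph in which a bundle is adjacent to the special edges on its strands. Let $L=\lceil8cm/M^2\rceil=O(RD^{c+1})$. A bundle is *tree-like* if the ball of radius $2L+1$ around it in $I$ induces a tree.

**Lemma 6** *With probability $1-o(1)$, both of the following hold.*

1. *At most $M^2/8$ bundles are not tree-like.*
2. *Take any conflict and, for each of its members, any set $A_i$ of at least $M/(2\sigma)$ strands owned by that member. Then more than $c\sum_i|A_i|$ special edges of the conflict have all their strands in $\bigcup_iA_i$.*

**Proof:** Each node of $I$ has at most $\Lambda M$ possible neighbors, where $\Lambda=O(RD^{c+1})$. Any $j$ possible adjacencies are all present with probability at most $M^{-j}$.

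If a bundle is not tree-like, then $I$ contains a path of length $j\le4L+2$ starting at it, together with one further edge from the last node of the path to an earlier node. The probability of this event is at most
$$\sum_{j\le4L+2}(\Lambda M)^j\cdot j\cdot M^{-(j+1)}\le\frac{2^{O(D^{c+1}\log^2(2D))}}{M}\le M^{-1/2}.$$
Markov's inequality gives the first property.

For the second property, fix the sets $A_i$ and let $S=\sum_i|A_i|$. The number of special edges in question is binomial, with mean
$$\mu=RM\prod_i\frac{|A_i|}{M}\ \ge\ \frac{RS}{(c+1)(2\sigma)^c}.$$
For large $C$ we have $\mu/2>cS$ and $\mu/8\ge S(1+\ln(2e\sigma D))$. By the Chernoff bound, the count is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

Since $S\ge(c+1)M/(2\sigma)$, the number of choices of sets with total size $S$ is at most
$$\binom{(c+1)MD}{S}\le(2e\sigma D)^S.$$
For one conflict and one value of $S$, the failure probability is therefore at most $e^{-S}$. The sum over $S\ge M/(2\sigma)$ and over the $O(M)$ conflicts is $o(1)$. □

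### 6.3 Soundness

Consider a No-Instance for which both properties hold. Suppose there is a routing with one path per bundle and congestion at most $c$.

Call a path *good* if it has at most $L$ edges and its bundle is tree-like. The paths have total length at most $cm$, so at most $M^2/8$ are longer than $L$. Hence at least $3M^2/4$ paths are good.

**Claim 2** *A good path uses either all or none of the connectors of each strand.*

**Proof:** Let $P$ be a good path, and let $T$ be the tree induced by the ball around its bundle. Two successive connectors of $P$ belong to bundles at distance at most 2 in $I$. So $P$ lies in the subgraph $G_T$ formed by the strands of the bundles in $T$.

Let $f,f'$ be consecutive connectors on a strand of a bundle $\beta\in T$, and let $e$ be the special edge between them. Delete the edge $(\beta,e)$ from $T$, and consider the component containing $e$. Let $Y$ consist of the terminals of its bundles and the endpoints of its special edges.

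A connector joins vertices that belong to its own bundle or to special edges adjacent to that bundle. Also, only one strand of $\beta$ passes through $e$. Hence $f$ and $f'$ are exactly the edges of $G_T$ that leave $Y$. The two ends of $P$ lie on the same side of this cut, so $P$ uses both edges or neither. □

We say that a good path *follows* a strand if it uses its connectors. It *turns* at a special edge $e$ if it follows two strands through $e$. A good path that follows a strand through $e$, and does not turn there, must use $e$, because it has no other way to continue from an endpoint of $e$. Consequently, if all $c+1$ strands through $e$ are followed by good paths, then some good path turns at $e$. Otherwise $c+1$ distinct paths would use $e$.

For at least half of the vertices $u\in U$, at least $M/2$ bundles of $u$ have good paths. Every good path follows a strand of its own bundle. So each such $u$ has a label $a$ for which at least $M/(2\sigma)$ strands of $(u,a)$ are followed. These labels contain a conflict. For its $i$th member, let $A_i$ be the set of strands followed by good paths.

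By Lemma 6, more than $c\sum_i|A_i|$ special edges of this conflict have all their strands followed. There is a turn at each of these edges.

We now bound the number of turns from above. Fix a good path $P$, and form a multigraph on the strands in $\bigcup_iA_i$ that $P$ follows. For each special edge of the conflict at which $P$ turns, join two followed strands through that edge. These two strands lie in different bundles. A cycle in the multigraph would thus give a closed walk without repeated edges in the tree $T$ of $P$, so the multigraph is a forest.

Hence the number of edges of the conflict at which $P$ turns is at most the number of strands in $\bigcup_iA_i$ that it follows. Each strand is followed by at most $c$ paths. The total number of these turns is therefore at most $c\sum_i|A_i|$, a contradiction.

We conclude that, with probability $1-o(1)$, a No-Instance yields a graph with no solution of value 1 and congestion $c$. On a Yes-Instance, a $D$-approximation with congestion $c$ finds such a solution. This proves Theorem 3. □

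## 7 Hardness and an Algorithm for group-ICF

It remains to prove Theorem 4.

**Hardness.** A group can choose between different connected components, so no switch is needed. Let $\varphi$ have $v$ variables and $q$ clauses.

For each literal $\ell$, take a grid $H_\ell$ with $D$ columns and $qD$ rows, and assign $D$ rows to each clause. Attach a pendant vertex at both ends of every row and every column, and split all vertices of degree 4. The graph is the disjoint union of these grids. All demands equal 1, and the groups are as follows.

- For a variable $x$, the sets $S_x$ and $T_x$ consist of the top and the bottom pendant vertices, respectively, of $H_x$ and $H_{\neg x}$.
- For a clause $C$, the sets $S_C$ and $T_C$ consist of the left and the right pendant vertices, respectively, of the rows assigned to $C$ in the grids $H_\ell$ with $\ell\in C$.

Given a satisfying assignment, each variable uses the $D$ columns of its false literal, and each clause uses its $D$ rows in the grid of a true literal. This attains value $D$.

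Conversely, suppose every group has a path and these paths are edge-disjoint. Declare a literal false if its grid contains the path of its variable. A top-to-bottom path and a left-to-right path in the same grid share a non-pendant vertex, which Observation 2 forbids. So the path of each clause lies in the grid of a true literal, and $\varphi$ is satisfied.

Since $m=O(vqD^2)$, taking $D$ to be a sufficiently large constant power of $vq$ gives $D\ge m^{1/2-\epsilon}$.

**Algorithm.** We adapt the standard greedy argument based on short paths [Kle96]. Let $\alpha=\lfloor2\sqrt m\rfloor+1$, and suppose $\alpha\cdot d$ is routable. Compute a fractional routing of $\alpha\cdot d$ with congestion 1. Divide it so that each unit $j$ of the demand $d$ has its own $\alpha$ units of flow.

Let $V_j$ be the total edge capacity used by the flow of $j$, so that $\sum_jV_j\le m$. At least $\alpha/2$ units of this flow lie on paths of length at most $2V_j/\alpha$.

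Process the units one at a time. For each unit $j$, choose one of these short flow-paths that is edge-disjoint from the earlier choices. The earlier choices contain at most $2m/\alpha<\alpha/2$ edges, so they meet less than $\alpha/2$ units of the flow of $j$. A suitable path therefore always exists. Observation 1 completes the proof. □
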